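\documentclass[english,11pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\thermal}[1]{\left\langle#1\right\rangle}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
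\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Contiguity of the full vector of replica symmetric marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The replica method predicts that the one-site marginals of a replica-symmetric Gibbs measure behave like independent samples from a scalar cavity law. For the Sherrington-Kirkpatrick model with Gaussian couplings and non-zero external field, we prove that this prediction holds for all $N$ sites at once, in the sense of Le Cam. Under the strict de Almeida-Thouless condition, the joint law over the disorder of the $N$ marginals is mutually contiguous with the law of $N$ independent cavity marginals. The likelihood ratio is asymptotically the exponential of an explicit quadratic form in three empirical averages. In the same regime, any $o(N)$ prescribed marginals are independent up to a vanishing error in total variation, this range is optimal, and the magnetisations have the extreme and local statistics of an independent sample. Contiguity fails when the de Almeida-Thouless inequality is strictly reversed. The proof combines a general criterion for exchangeable laws of bounded Fisher information with a deformation of the couplings that moves one marginal and leaves all the others fixed.
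\end{abstract}


\section{Introduction}\label{sec:intro}

The cavity method replaces a high-dimensional Gibbs measure by a random scalar model. In a replica-symmetric phase, the marginal of each coordinate should be its prior tilted by a Gaussian field, and the fields at different sites should be independent \cite{MPV}. Rigorous forms of this statement usually concern either a fixed number of sites or an average over all of them. For the Sherrington-Kirkpatrick (SK) model at high temperature, Talagrand \cite[Theorem 1.7.1]{TalI} approximates any fixed number of magnetisations by independent cavity magnetisations, with an $L^2$ error of order $N^{-1/2}$. Limit theorems for cavity and local fields are proved in \cite{Chatterjee,Chen}, and for overlaps in \cite{GT,TalI}. Lopatto \cite{Lopatto} recently showed that the replica-symmetric free energy is correct up to the de Almeida-Thouless (AT) line \cite{AT}, and Kusuoka and Nakajima \cite{KN} obtained the overlap fluctuations in the whole interior of that region.

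Mordecki, Rahman and S\'aenz \cite{MRS} propose to read replica symmetry as a contiguity statement, in the spirit of Le Cam's theory \cite{vdV}. They carry out this programme for the marginal of one spin, at high temperature. Their point of view raises a much stronger question. The cavity prediction is a statistical model for the entire list of $N$ marginals. Is it contiguous to the truth? The estimates above do not decide this. The marginals are functions of the same disorder and are tied together by $N$ approximate TAP equations. Moreover, an error of order $N^{-1/2}$ per site is far larger than the spacing between neighbouring magnetisations, whereas contiguity is a statement about all measurable events.

We answer the question for the SK model with Gaussian couplings and a uniform field $h>0$, at all parameters off the AT line. Write the magnetisations as $\thermal{\sigma_i}=\tanh(h+\beta\sqrt q\,z_i)$, where $q$ is the replica-symmetric overlap. Under the strict AT condition, Theorem \ref{thm:main} shows that the law of $(z_1,\dots,z_N)$ and the standard Gaussian measure on $\R^N$ are mutually contiguous, and identifies their likelihood ratio. Thus a property of the list of marginals holds with high probability if and only if it does so for independent cavity marginals. Asymptotically, all the dependence between sites is carried by the empirical means of $z_i^2$, $z_i\thermal{\sigma_i}$ and $\thermal{\sigma_i}^2$. On the other side of the AT line contiguity fails (Proposition \ref{prop:converse}). We are not aware of an earlier comparison of the full vector with its replica prediction at the level of densities.

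Under the strict AT condition, the theorem turns questions about magnetisations into questions about independent variables. For instance, $k$ prescribed marginals can be coupled to be \emph{exactly equal} to $k$ independent cavity marginals with probability tending to one if and only if $k=o(N)$. The largest cavity field has Gumbel fluctuations, and the magnetisations of order $1/N$ form a Poisson process.

The proof has three components. The first is model-free. For an exchangeable law, a dimension-free bound on the Fisher information upgrades a central limit theorem for linear statistics to convergence of the likelihood ratio. The second is geometric. We construct vector fields on the space of couplings, each of which moves one marginal and fixes the others, and we compute their divergence. The third is a set of cavity estimates, showing that the TAP equations may be differentiated in the external field with no loss in the size of the error.

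Several ingredients have precedents. Fisher information is bounded through Gaussian divergences in \cite{NN}, for vectors of fixed dimension. The reduction of symmetric polynomials to linear statistics is classical \cite{DM}. For mean-field Gibbs measures without disorder, where the density is given explicitly, independence of $o(N)$ coordinates goes back to \cite{BZ}. The form of our likelihood ratio is suggested by the Kac-Rice computation for TAP solutions \cite{BM,FMM}, although here it describes the true magnetisations. The use of It\^o's formula along a row of the disorder comes from \cite{ABSY}. It is combined with overlap concentration to bound spin cumulants in \cite{BXY}, and derivatives of the TAP residual also appear in \cite{DHMR}.

The results have some limitations. The construction uses the rotation invariance of Gaussian couplings, the AT line itself is not covered, and we give no rate for the convergence of the likelihood ratio. Also, the independence at issue is that of the marginals as functions of the disorder. We make no claim that the Gibbs measure is close to a product measure.

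\paragraph{Organisation of the paper.} Section \ref{sec:general} proves the general criterion. Section \ref{sec:sk} states the results for the SK model and verifies the criterion. The cavity estimates are proved in Appendices \ref{app:cumulants} and \ref{app:residual}.


\section{Contiguity through Fisher information}\label{sec:general}

Let $\gamma$ be the standard Gaussian measure on $\R$ and $\gamma_N=\gamma^{\otimes N}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $X\cdot X'$ for the corresponding inner product. The total variation norm of a signed measure is its total mass $\|\cdot\|_{\rm TV}$.

\begin{definition}
A sequence of probability measures $\Pi_N$ is contiguous to $\gamma_N$ if $\gamma_N(A_N)\to0$ implies $\Pi_N(A_N)\to0$ for all Borel sets $A_N$. The two sequences are mutually contiguous if the converse implication also holds.
\end{definition}

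\begin{definition}
A finite measure $\nu$ on $\R^N$ has Fisher information at most $K^2$ if, for every smooth compactly supported $f:\R^N\to\R^N$,
\begin{equation}\label{eq:fisher}
\left|\int(\dv f(z)-z\cdot f(z))\,\nu(dz)\right|\leq K\left(\int|f|^2d\nu\right)^{1/2}.
\end{equation}
\end{definition}

By the Riesz theorem, \eqref{eq:fisher} says that $\nabla\nu+z\nu=w\nu$ as distributions, for some $w$ of norm at most $K$ in $L^2(\nu)$. Consequently $\nu=s^2\gamma_N$ for some $s\geq0$ with $\int|\nabla s|^2d\gamma_N\leq K^2/4$.

Call $\phi:\R\to\R$ \emph{tame} if it is smooth and $\phi$ and each of its derivatives grow at most exponentially. Define the linear statistics
\begin{equation*}
T_N(\phi):=\frac1{\sqrt N}\sum_{i=1}^N\Big(\phi(z_i)-\int\phi\,d\gamma\Big).
\end{equation*}
Under $\gamma_N$ they converge to the centred Gaussian process $\cG(\phi)$ with covariance $\mathrm{Cov}_\gamma(\phi,\phi')$. Fix tame functions $\phi_1,\dots,\phi_r$ and a continuous $\ell:\R^r\to\R$, and set
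\begin{equation*}
\ell_N:=\ell(T_N(\phi_1),\dots,T_N(\phi_r)),\qquad\ell_\infty:=\ell(\cG(\phi_1),\dots,\cG(\phi_r)).
\end{equation*}

\begin{proposition}\label{prop:criterion}
Let $\Pi_N$ be exchangeable probability measures on $\R^N$. Suppose that $c:=1/\E e^{\ell_\infty}$ is positive and that the following hold.
\begin{enumerate}
\item[(H1)] There are exchangeable measures $\nu_N\leq\Pi_N$, of mass $1-\varepsilon_N\to1$, with Fisher information at most $K^2$, where $K$ does not depend on $N$.
\item[(H2)] On every finite family of tame functions, the law of $T_N$ under $\Pi_N$ converges to the law of $\cG$ under the tilted measure $ce^{\ell_\infty}d\proba$.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item $\Pi_N$ and $\gamma_N$ are mutually contiguous, and $d\Pi_N/d\gamma_N-ce^{\ell_N}\to0$ in $\gamma_N$-probability. Here $d\Pi_N/d\gamma_N$ is the density of the absolutely continuous part.
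\item For all $k\leq N$, the law of $(z_1,\dots,z_k)$ under $\Pi_N$ is within $K'(\sqrt{k/N}+\varepsilon_N)$ of $\gamma_k$ in total variation, where $K'$ depends only on $K$.
\item If $B_{N,i}$ are Borel sets with $N^{-1}\sum_i\gamma(B_{N,i})\to0$, then the total variation distance between the laws of $\hat z:=(z_i\mathbf 1\{z_i\in B_{N,i}\})_{i\leq N}$ under $\Pi_N$ and $\gamma_N$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $\nu_N=s_N^2\gamma_N$ and fix $d\geq1$. Let $s_{N,d}$ be the projection of $s_N$ in $L^2(\gamma_N)$ onto polynomials of degree at most $d$. The Hermite expansion gives $\|s_N-s_{N,d}\|_2\leq\delta:=K/(2\sqrt d)$.

The polynomial $s_{N,d}$ is symmetric. Since power sums generate the symmetric polynomials, it is a linear combination of the monomials $\prod_{j\leq d}T_N(\mathrm{He}_j)^{n_j}$ with $\sum_jjn_j\leq d$, where $\mathrm{He}_j$ are the Hermite polynomials. The number of these monomials does not depend on $N$. Their Gram matrix converges to that of distinct monomials in independent Gaussian variables, which is invertible. As $\|s_{N,d}\|_2\leq1$, the coefficients are bounded. Hence every subsequence has a further subsequence along which $s_{N,d}-p(T_N)\to0$ in $L^2(\gamma_N)$, for a fixed polynomial $p$ in these $d$ statistics. Along it,
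\begin{equation*}
\limsup_N\|s_N^2-p(T_N)^2\|_{L^1(\gamma_N)}\leq\delta(2+\delta).
\end{equation*}
Test this bound against bounded continuous functions of the $T_N(\mathrm{He}_j)$ and the $T_N(\phi_j)$. By (H2) and the central limit theorem, $\E|p(\cG)^2-ce^{\ell_\infty}|\leq\delta(2+\delta)$. Therefore
\begin{equation*}
\limsup_N\int1\wedge|s_N^2-ce^{\ell_N}|\,d\gamma_N\leq2\delta(2+\delta).
\end{equation*}
The subsequence and $d$ were arbitrary, so $s_N^2-ce^{\ell_N}\to0$ in probability. The measure $\Pi_N-\nu_N$ has vanishing mass, so the same holds for $d\Pi_N/d\gamma_N$. The limit $ce^{\ell_\infty}$ is positive with mean one, and Le Cam's first lemma \cite[Lemma 6.4]{vdV} gives mutual contiguity. Since $(s_N^2\wedge M)\gamma_N\leq\Pi_N$ has limiting mass $\E[ce^{\ell_\infty}\wedge M]$, we also obtain
\begin{equation}\label{eq:truncated}
\lim_{M\to\infty}\limsup_{N\to\infty}\|\Pi_N-(ce^{\ell_N}\wedge M)\gamma_N\|_{\rm TV}=0.
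\end{equation}

(b) Let $\bar s^2$ be the density of the first $k$ coordinates under $\nu_N$. By Cauchy-Schwarz and symmetry, $\int|\nabla\bar s|^2d\gamma_k\leq K^2k/(4N)$. The Poincar\'e inequality and $\int\bar s^2d\gamma_k=1-\varepsilon_N$ then bound $\|\bar s-1\|_2$ by a multiple of $\sqrt{k/N}+\varepsilon_N$. Finally, $\|\bar s^2-1\|_1\leq2\|\bar s-1\|_2$.

(c) Work under $\gamma_N$. If $\gamma(B_{N,i})>1/2$, put $z_i'=0$. Otherwise put $z_i'=z_i$ when $z_i\notin B_{N,i}$, and draw $z_i'$ independently from $\gamma(\cdot\mid B_{N,i}^c)$ when $z_i\in B_{N,i}$. Then $z'$ is independent of $\hat z$. For tame $\phi$, the variance of $\phi(z_i)-\phi(z_i')$ is $O(\gamma(B_{N,i})^{1/2})$. So $T_N(\phi)$ differs from a centred function of $z'$ by a term that vanishes in $L^2$. The conditional expectation of $ce^{\ell_N}\wedge M$ given $\hat z$ thus converges in $L^1$ to the constant $\E[ce^{\ell_\infty}\wedge M]$, and \eqref{eq:truncated} concludes the proof.
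\end{proof}


\section{The Sherrington-Kirkpatrick model}\label{sec:sk}

\subsection{Setting and notation}

Let $J$ be a symmetric $N\times N$ matrix whose entries $(J_{ij})_{i\leq j}$ are independent centred Gaussian variables, with variance $1/N$ off the diagonal and $2/N$ on it. For $\beta>0$ and $h>0$, let $\thermal{\cdot}$ denote expectation under the Gibbs measure on $\{-1,1\}^N$ with Hamiltonian
\begin{equation*}
H_N(\sigma)=\frac\beta2\,\sigma^\top J\sigma+h\sum_{i=1}^N\sigma_i.
\end{equation*}
The overlap of two replicas is $Q_{1,2}=\sigma^{(1)}\cdot\sigma^{(2)}/N$. Let $q\in(0,1)$ be the unique solution of $q=\E\tanh^2Y$, where $Y=h+\beta\sqrt q\,Z$ and $Z\sim\gamma$ \cite[Proposition 1.3.8]{TalI}. Put
\begin{equation*}
\alpha:=\beta^2\,\E\sech^4Y,\qquad\lambda:=\beta^2\,\E\big[\sech^2Y\,(1-3\tanh^2Y)\big]\leq\alpha.
\end{equation*}
The strict AT condition is $\alpha<1$.

\begin{remark}
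The case $h<0$ follows by symmetry. The inverse temperature of \cite{MRS} is half of ours, so the region treated there is $\beta<1/2$. The condition $\alpha<1$ holds for all $\beta\leq1$, and for arbitrarily large $\beta$ if $h$ is large.
\end{remark}

The marginal of $\sigma_i$ is determined by any one of
\begin{equation*}
m_i:=\thermal{\sigma_i},\qquad y_i:=\artanh m_i,\qquad z_i:=\frac{y_i-h}{\beta\sqrt q}.
\end{equation*}
We write $\Pi_N$ for the law of $z=(z_1,\dots,z_N)$ over the disorder. The cavity prediction for $\Pi_N$ is $\gamma_N$. We also set $Q:=|m|^2/N$, $D_i:=1-m_i^2$ and $D:=\diag(D_i)$.

Let $F$ be the log-partition function as a function of site-dependent fields $\mathbf h=(h_i)$. Unless stated otherwise, $\partial_i$, $\nabla$ and $\Delta$ act on $\mathbf h$, and $\partial_x=x\cdot\nabla$. For a tuple of sites $I$, let $\#I$ be its number of distinct entries and let $\kappa_I:=\partial_IF$ be the corresponding spin cumulant. Thus $m=\nabla F$, and $C:=\nabla^2F$ is the covariance matrix, with columns $C_i$.

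We write $X\prec\epsilon$, or $X=\Op(\epsilon)$, if for every $p<\infty$ the $L^p$ norm of $|X|$ is at most $K\epsilon$ for all large $N$. Constants $K$ may depend on $p$, $\beta$, $h$, the test functions and the lengths of the tuples involved, but not on $N$ or on the sites. Such bounds may be added and multiplied. If $X_i\prec\epsilon$ for all $i$, then $\max_i|X_i|\prec N^\delta\epsilon$ for every $\delta>0$.

\subsection{Cavity decomposition and replica symmetry}

Fix a site $i$ and let $g=(J_{ij})_{j\neq i}$. For a quantity $X$ attached to the model and $t\in[-1,1]$, let $X^{[t]}$ be the same quantity for the system without site $i$, with external fields $\mathbf h+t\beta g$. Then $X^c:=X^{[0]}$ is independent of $g$. Vectors and matrices of the smaller system are extended by zeros. Summing over $\sigma_i$ gives
\begin{equation}\label{eq:cavity}
\begin{gathered}
F=\frac{\beta J_{ii}}2+\log\sum_\pm e^{\pm h_i+F^{[\pm1]}},\qquad y_i=h_i+\frac{F^{[1]}-F^{[-1]}}2,\\
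m_j=\sum_\pm\frac{1\pm m_i}2\,m_j^{[\pm1]}\quad(j\neq i).
\end{gathered}
\end{equation}

The only input about the model that we import for the main theorem is the following concentration estimate.

\begin{proposition}[\cite{TalII,Lopatto,KN}]\label{prop:overlap}
If $\alpha<1$, then $\E\thermal{\exp\{N(Q_{1,2}-q)^2/K\}}\leq2$ for some $K=K(\beta,h)$.
\end{proposition}

\begin{proof}
Talagrand \cite[Theorem 13.7.1]{TalII} proves this when $\alpha<1$ and, for every $q'\in(q,1]$, the function
\begin{equation*}
x\mapsto\frac1x\,\E\log\E_{Z'}\cosh^x\big(Y+\beta\sqrt{q'-q}\,Z'\big)-\frac{x\beta^2}4(q'^2-q^2)
\end{equation*}
has negative derivative at $x=1$, where $Z'\sim\gamma$ is independent of $Y$; see also \cite[Theorem 2.1]{BXY}. Let $X_q=Y$ and $dX_u=\beta^2\tanh X_u\,du+\beta\,dW_u$. By the formulas of Girsanov and It\^o, the derivative equals $\frac{\beta^2}2\int_q^{q'}(\E\tanh^2X_u-u)\,du$. For $\alpha<1$ the integrand is negative on $(q,1]$, by \cite[Proposition 2.2]{KN}, which builds on \cite{Lopatto}.
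\end{proof}

From it we derive two sets of estimates. The first is proved in Appendix \ref{app:cumulants}.

\begin{proposition}\label{prop:cumulants}
Assume that $\alpha<1$. For every non-empty tuple $I$ and tame $\phi$:
\begin{enumerate}[(a)]
\item $\kappa_I\prec N^{-(\#I-1)/2}$, $\phi(y_i)\prec1$ and $Q-q\prec N^{-1/2}$;
\item $y_i=h+\beta g\cdot m^c+\Op(N^{-1/2})$, and $\E\phi(y_i)=\E\phi(Y)+O(N^{-1/2})$;
\item $\sum_j\kappa_{ij}\phi(y_j)\prec1$, $\op C\prec N^{1/4}$ and $\Theta:=\sup_{|x|=1}|\partial_xC|\prec N^{1/4}$.
\end{enumerate}
\end{proposition}

The second, proved in Appendix \ref{app:residual}, concerns the error in the TAP equations. Define
\begin{equation*}
u:=y-\mathbf h+\beta^2(1-Q)m,\qquad r:=u-\beta Jm,\qquad R_{ij}:=\partial_jr_i.
\end{equation*}
The derivative of $r$ as an explicit function of $m$ is the TAP Hessian
\begin{equation*}
\cH:=D^{-1}+\beta^2(1-Q)\,\mathrm{Id}-\frac{2\beta^2}Nmm^\top-\beta J,
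\end{equation*}
so that $R=\cH C-\mathrm{Id}$.

\begin{proposition}\label{prop:residual}
Assume that $\alpha<1$. For every tuple $I$, possibly empty, and tame $\phi$:
\begin{enumerate}[(a)]
\item $\partial_Ir_i\prec N^{-\#(I,i)/2}$;
\item $\op R\prec N^{-1/5}$;
\item $\sum_i\phi(y_i)r_i$ and $\sum_i\phi(y_i)R_{ii}$ are $O(N^{1/4})$ in $L^2$.
\end{enumerate}
\end{proposition}

\subsection{Contiguity of the marginals}\label{sec:main}

Let $\sm(x):=\tanh(h+\beta\sqrt q\,x)$, so that $m_i=\sm(z_i)$. Define three tame functions, all centred under $\gamma$, by
\begin{equation*}
\phi_1(x)=x^2-1,\qquad\phi_2(x)=\frac{\sm(x)^2}q-1,\qquad\phi_3(x)=\frac{x\,\sm(x)-\sm'(x)}{\sqrt q}-\beta(1-q)\phi_2(x).
\end{equation*}
From now on
\begin{equation*}
\ell(t_1,t_2,t_3):=\frac{t_1t_2}2-\frac{t_2^2}4+\frac{t_3^2}4,\qquad\ell_N:=\ell\big(T_N(\phi_1),T_N(\phi_2),T_N(\phi_3)\big).
\end{equation*}
Our main result is the following.

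\begin{theorem}\label{thm:main}
Assume that $h>0$ and $\alpha<1$. Then $\Pi_N$ and $\gamma_N$ are mutually contiguous, and
\begin{equation*}
\log\frac{d\Pi_N}{d\gamma_N}=\ell_N+\frac12\log\frac{(1-\alpha)(1-\lambda)^2}2+o(1)
\end{equation*}
in probability under either measure. More precisely, $\Pi_N$ satisfies (H1) and (H2) with this $\ell$, and with $\varepsilon_N=O(N^{-p})$ for every $p$.
\end{theorem}

The first consequence identifies how many marginals are jointly independent.

\begin{corollary}\label{cor:k}
Assume that $h>0$ and $\alpha<1$. There is $K=K(\beta,h)$ such that, for all $k\leq N$,
\begin{equation*}
\big\|\mathrm{Law}(m_1,\dots,m_k)-\mathrm{Law}(\tanh Y)^{\otimes k}\big\|_{\rm TV}\leq K\sqrt{k/N}.
\end{equation*}
For $k=k_N$, the left-hand side tends to zero if and only if $k=o(N)$.
\end{corollary}

\begin{proof}
The bound is Proposition \ref{prop:criterion}(b). Suppose that $k/N\to\tau>0$ along a subsequence. The functions $\phi_1,\phi_2,\phi_3$ have different growth at infinity and are linearly independent, so $\ell_\infty$ is not constant. Under the tilted measure, $\cG$ is a centred Gaussian process with a different covariance. Choose a centred tame $\phi$ for which the variance of $\cG(\phi)$ changes. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, $k^{-1/2}\sum_{i\leq k}\phi(z_i)$ converges under $\Pi_N$ to $\sqrt\tau\,\cG(\phi)+\sqrt{1-\tau}\,\cG'(\phi)$, where $\cG$ is tilted and $\cG'$ is an independent untilted copy. This differs from the limit under $\gamma_N$.
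\end{proof}

By Proposition \ref{prop:criterion}(c), the labelled configuration of the $z_i$ in \emph{any} sets of vanishing Gaussian measure is that of an independent sample, up to a vanishing error in total variation. We record two instances.

\begin{corollary}\label{cor:local}
Assume that $h>0$ and $\alpha<1$.
\begin{enumerate}[(a)]
\item With $a_N=\sqrt{2\log N}$ and $b_N=a_N-\log(4\pi\log N)/(2a_N)$, for every $x\in\R$,
\begin{equation*}
\proba\big(a_N(\max_iz_i-b_N)\leq x\big)\to\exp(-e^{-x}).
\end{equation*}
\item The point process $\sum_i\delta_{Nm_i}$ converges in law to a Poisson process on $\R$ with intensity $(2\pi\beta^2q)^{-1/2}\exp\{-h^2/(2\beta^2q)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both statements are classical under $\gamma_N$. Transfer them with Proposition \ref{prop:criterion}(c), using the sets $[\sqrt{\log N},\infty)$ and $\{|\sm|\leq N^{-1/2}\}$ respectively.
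\end{proof}

The normalising constant of the likelihood ratio vanishes as $\alpha\uparrow1$. The next result, which combines known facts about the low-temperature phase, shows that the AT line is indeed the threshold.

\begin{proposition}\label{prop:converse}
If $h>0$ and $\alpha>1$, then $\Pi_N$ is not contiguous to $\gamma_N$.
\end{proposition}

\begin{proof}
Suppose it is. Then $\thermal{Q_{1,2}}=Q\to q$ in probability. The Ghirlanda-Guerra identities for $Q_{1,2}^2$ hold at every $\beta>0$, without perturbation \cite{PanGG}. Applied with two and three replicas to the test functions $Q_{1,2}$ and $Q_{2,3}$, they give
\begin{equation*}
\E\big[\thermal{Q_{1,2}}\thermal{Q_{1,2}^2}\big]=\tfrac23\,\E\thermal{Q_{1,2}}\E\thermal{Q_{1,2}^2}+\tfrac13\,\E\thermal{Q_{1,2}^3}+o(1).
\end{equation*}
Hence the covariance of $Q_{1,2}$ and $Q_{1,2}^2$ under $\E\thermal{\cdot}$ tends to zero. Every limit law of $Q_{1,2}$ is supported in $[0,1]$, because $h\neq0$ \cite[Section 14.10]{TalII}. Squaring is strictly increasing there, so each limit law is a point mass, and $\E\thermal{(Q_{1,2}-q)^2}\to0$. By \eqref{eq:tilt} below, the same is true for the cavity measure $\thermal{\cdot}_c$.

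In the Aizenman-Sims-Starr scheme \cite[Section 1.3]{PanBook}, the increment of the expected log-partition function is
\begin{equation*}
\E\log\thermal{2\cosh(h+\beta g\cdot\sigma)}_c-\E\log\big\langle e^{\zeta(\sigma)}\big\rangle_c+o(1),
\end{equation*}
where $\zeta$ is an independent centred Gaussian process with covariance $\beta^2Q_{1,2}^2/2$. This expression is continuous in the law of the overlap array, so it converges to $\E\log2\cosh Y+\beta^2(1-q)^2/4$. The free energy then has the same limit. This contradicts Toninelli's theorem \cite{Toninelli} that its limit is strictly smaller when $\alpha>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout this section $\alpha<1$.

\subsubsection{Derivatives in the disorder}

The matrix $J$ is a standard Gaussian vector in the space of symmetric matrices with inner product $(A,A')_J=\frac N2\tr(AA')$. Let $\dd_A$ be the derivative in $J$ in the direction $A$. Let $\cD$ be the gradient for this inner product, so that $|\cD X|^2=\sum_A|\dd_AX|^2$, where $A$ runs over an orthonormal basis. Note that $\sum_A(A\cdot X)^2\leq2|X|^2/N$ for every matrix $X$. The Gaussian divergence of a vector field $U$ is
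\begin{equation*}
\delta(U)=(J,U)_J-\mathrm{Tr}(A\mapsto\dd_AU).
\end{equation*}
With norms of vector fields taken in $(\cdot,\cdot)_J$, it satisfies \cite[Section 1.3]{Nualart}
\begin{equation}\label{eq:ibp}
\E[\dd_UX]=\E[X\delta(U)],\qquad\delta(XU)=X\delta(U)-\dd_UX,\qquad\E\delta(U)^2\leq\E|U|_J^2+\E|\cD U|^2.
\end{equation}
We also use the Gaussian Poincar\'e inequality in the form $\|X-\E X\|_p\leq K_p\|\cD X\|_p$. It holds for Hilbert-valued functions of any standard Gaussian vector, with a dimension-free constant \cite{Pisier}.

Differentiating $\dd_AF=\frac\beta2(m^\top Am+A\cdot C)$ in $\mathbf h$ gives
\begin{equation}\label{eq:dm}
\dd_Am=\beta CAm+\frac\beta2\,\kappa[A],\qquad\kappa[A]_i:=A\cdot\partial_iC.
\end{equation}

\begin{lemma}\label{lem:derivatives}
We have $|\cD\kappa_I|\prec N^{-(\#I-1)/2}$ for non-empty $I$, $|\cD(Re_j)|\prec N^{-1/2}$, and $T_N(\phi)\prec1$ for tame $\phi$.
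\end{lemma}

\begin{proof}
Proposition \ref{prop:cumulants}(a) gives $|\nabla^l\kappa_I|\prec N^{(1-\#I)/2}$ for $l\geq1$ and all $I$, including the empty tuple. Applying $\partial_I$ to $\dd_AF$, we get
\begin{equation*}
|\cD\kappa_I|\leq KN^{-1/2}\Big(|\nabla^2\kappa_I|+\sum|\nabla\kappa_{I'}||\nabla\kappa_{I''}|\Big),
\end{equation*}
where the sum is over the splittings of $I$ into two subtuples. This proves the first bound.

Next, $\dd_Ar=\cH\,\dd_Am-\beta Am=\beta RAm+\frac\beta2\cH\kappa[A]$. Applying $\partial_j$,
\begin{equation*}
|\cD(Re_j)|\leq KN^{-1/2}\Big(|\partial_jR||m|+|R||C_j|+|\cH\nabla\partial_jC|+|(\partial_j\cH)\nabla C|\Big),
\end{equation*}
where the matrices act on the first index of the tensors. The first two terms in the bracket are $\Op(1)$ by Proposition \ref{prop:residual}(a). So is the third, since $\op{\cH-D^{-1}}\prec1$ and $D_i^{-1}=\cosh^2y_i\prec1$. For the fourth, $\partial_j\cH$ is $\diag(2m_iD_i^{-2}\kappa_{ij})_{i}$ plus a matrix of operator norm $\Op(N^{-1/2})$. We conclude with $\sum_iD_i^{-4}\kappa_{ij}^2|\partial_iC|^2\prec1$ and $|\nabla C|\prec\sqrt N$.

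Finally, $\E T_N(\phi)=O(1)$ by Proposition \ref{prop:cumulants}(b). Let $x_i=\phi'(z_i)/D_i$, a tame function of $y_i$. By \eqref{eq:dm} and Proposition \ref{prop:cumulants}(c),
\begin{equation*}
|\cD T_N(\phi)|\leq KN^{-1/2}\big(|Cx|+N^{-1/2}\Theta|x|\big)\prec1.
\end{equation*}
The Poincar\'e inequality gives the last claim.
\end{proof}

\subsubsection{Moving the marginals}

In this subsection and the next, all estimates are restricted to the event $\{Q>q/2\}$, whose complement has probability $O(N^{-p})$ for every $p$.

Fix $v\in\R^N$. If $z$ moves with velocity $v$, then $m$ moves with velocity $b:=\beta\sqrt q\,Dv$. A dot will denote the corresponding derivative of an explicit function of $m$. With $n:=|m|^2$, define
\begin{equation*}
\tau:=\frac{m\cdot b}n,\qquad\Omega:=\frac{bm^\top-mb^\top}n,\qquad\cS(a):=\frac{am^\top+ma^\top}n-\frac{a\cdot m}{n^2}\,mm^\top.
\end{equation*}
Then $\dot Q=2\tau Q$, $\Omega m=b-\tau m$ and $\cS(a)m=a$. Our vector field is
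\begin{equation}\label{eq:V}
V_v:=\Omega J-J\Omega+\cS(a),\qquad a:=\beta^{-1}\dot u-(\Omega+\tau)Jm.
\end{equation}
The commutator rotates $J$ together with the direction of $m$, and $\cS(a)$ restores the TAP equations to first order. Indeed, substitution gives
\begin{equation}\label{eq:Vm}
\beta V_vm=\dot u-\beta Jb=\cH b.
\end{equation}

We will use the following description of $V_v$, obtained by expanding \eqref{eq:V}. Put $\hat m=m/\sqrt N$. Then $V_v$ is a sum of a bounded number of terms
\begin{equation}\label{eq:terms}
N^{-1/2}(L\tilde v)x^\top\quad\text{or their transposes},\qquad\tilde v\in\{v,Dv\},\quad x\in\{\hat m,J\hat m\}.
\end{equation}
Here $L$ is a product of factors $J$ and $\hat m\hat m^\top$, with a coefficient that is a polynomial in $Q$, $1/Q$ and $\hat m^\top J\hat m$. Let $\nabla_m$ be the gradient in $m$ at fixed $J$. We have $\op J\prec1$, $|\cD\hat m|\prec1$, $|\nabla_m\hat m|=1$ and $\sum_A|A\xi|^2\leq2|\xi|^2$. So there is $K_N\prec1$ such that, for all $\xi\in\R^N$,
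\begin{equation}\label{eq:L}
|x|+|\cD x|+|\nabla_mx|+\op L\leq K_N,\qquad|(\cD L)\xi|+|(\cD L^\top)\xi|+|(\nabla_mL)\xi|\leq K_N|\xi|.
\end{equation}
Below, $K_N$ denotes any random variable that is $\Op(1)$ and does not depend on $v$.

\begin{lemma}\label{lem:transport}
We have $|V_v|_J\leq K_N|v|$ and $|\cD V_v|^2\leq K_N\sum_i(1+|\cD m_i|^2)v_i^2$. Moreover, $\dd_{V_v}z=(\mathrm{Id}+\cE)v$ for a matrix $\cE$ satisfying
\begin{equation*}
|\cE^\top e_i|\prec N^{-1/2},\qquad\op\cE\prec N^{-1/6},\qquad|\cD\cE|\prec1,\qquad\sum_i(\cE_{ii}-R_{ii})^2\prec N^{-2/5}.
\end{equation*}
\end{lemma}

\begin{proof}
The bounds on $V_v$ follow from \eqref{eq:terms} and \eqref{eq:L}. By \eqref{eq:dm}, \eqref{eq:Vm} and $C\cH=\mathrm{Id}+R^\top$,
\begin{equation*}
\cE=D^{-1}R^\top D+\cE',\qquad\cE'v=\frac1{2\sqrt q}\,D^{-1}\kappa[V_v].
\end{equation*}
By Proposition \ref{prop:residual} and Lemma \ref{lem:derivatives}, the matrix $D^{-1}R^\top D$ satisfies the first three bounds. Its diagonal is that of $R$.

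The matrix $\cE'$ is a sum of terms $N^{-1/2}D^{-1}(\partial_xC)L\tilde D$ with $\tilde D\in\{\mathrm{Id},D\}$. Their rows are $\Op(N^{-1/2})$ because $|\partial_iC|\prec1$. Since $\Theta\prec N^{1/4}$ and $\max_iD_i^{-1}\prec N^{\delta}$, we get $|\cE'|\prec N^{-1/5}$. The same reasoning bounds the terms of $\cD\cE'$ in which the derivative falls on $x$, $L$ or a diagonal factor. The terms in which it falls on the cumulants are at most $K_NN^{-1/2}(\sum_iD_i^{-2}|\cD\partial_iC|^2)^{1/2}\prec1$.
\end{proof}

\subsubsection{The divergence}

\begin{lemma}\label{lem:divergence}
We have $\delta(V_v)=v\cdot(z-\nabla_z\ell_N+\rho)$, where $|\nabla_z\ell_N|+|\rho|\prec1$. For every tame $\psi$, $N^{-1/2}\sum_i\psi(z_i)\rho_i\to0$ in $L^1$.
\end{lemma}

\begin{proof}
Call a term \emph{admissible} if it has the form $v\cdot\rho$ with $\rho$ as in the statement. This is the case if $|\rho|\prec1$ and $\E|\rho|\to0$. By Proposition \ref{prop:residual}, it is also the case if $\rho_i=K_N\phi(y_i)r_i$ or $\rho_i=K_N\phi(y_i)R_{ii}$, with $\phi$ tame. We compute the three parts of $\delta(V_v)$ in turn.

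\emph{The inner product with $J$.} The commutator is orthogonal to $J$. With $w:=\beta Jm$ and the antisymmetry of $\Omega$, we find
\begin{equation*}
(J,V_v)_J=\frac1{\beta^2Q}\Big[\dot u\cdot w-\tau|w|^2-\frac{m\cdot w}{2n}\big(\dot u\cdot m+b\cdot w-2\tau\,m\cdot w\big)\Big].
\end{equation*}
If $w$ is replaced by $u$, the right-hand side is $\dot\Psi_1$, where
\begin{equation*}
\Psi_1:=\frac{|u|^2}{2\beta^2Q}-\frac{(m\cdot u)^2}{4\beta^2NQ^2}.
\end{equation*}
Now $w=u-r$ and $\dot u=\beta\sqrt q\,v+\beta^2(1-Q)b-2\beta^2(m\cdot b)m/N$. The error in this replacement therefore consists of terms $K_N\,v\cdot r$ and $K_N\,b\cdot r$, and of a linear form in $v$ of norm at most $K_NN^{-1/2}(|m\cdot r|+|u\cdot r|+|r|^2)$. All are admissible, by Proposition \ref{prop:residual}(a) and (c).

\emph{The explicit dependence on $J$.} The map $A\mapsto\Omega A-A\Omega$ is antisymmetric and has trace zero. Since $\cS(\xi)m=\xi$, the map $A\mapsto-\cS((\Omega+\tau)Am)$ has the same trace as $-(\Omega+\tau)$ on $\R^N$, namely $-N\tau$. The contribution to $\delta(V_v)$ is $N\tau$, the derivative of $\frac N2\log Q$.

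\emph{The dependence through $m$.} Let $V^l$ be the derivative of \eqref{eq:V} in $m_l$, at fixed $J$ and $v$. By \eqref{eq:dm}, this part of the trace is
\begin{equation}\label{eq:trace}
\sum_l\dd_{V^l}m_l=\beta\sum_l(CV^lm)_l+\frac\beta2\sum_lV^l\cdot\partial_lC.
\end{equation}
A term \eqref{eq:terms} contributes to the last sum the amount
\begin{equation*}
N^{-1/2}\big[\partial_xC\cdot\nabla_m(L\tilde v)+\partial_{L\tilde v}C\cdot\nabla_mx\big].
\end{equation*}
This is at most $K_NN^{-1/2}\Theta|v|$ in absolute value, hence admissible. For the other sum, differentiate \eqref{eq:Vm} in $m_l$ and use the symmetry of the second derivative of $u$:
\begin{equation*}
\beta V^lm=\dot\cH e_l-2m_lb_lD_l^{-1}\cH e_l-\beta V_ve_l.
\end{equation*}
The first sum in \eqref{eq:trace} is thus $\tr(C\dot\cH)-2\sum_lm_lb_lD_l^{-1}(1+R_{ll})-\beta\tr(CV_v)$. Since $C_{ll}=D_l$,
\begin{equation*}
\tr(C\dot\cH)=2\sum_lm_lb_lD_l^{-1}-\beta^2N(1-Q)\dot Q-\frac{4\beta^2}N\,b\cdot Cm.
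\end{equation*}
The terms $b\cdot Cm/N$ and $\tr(CV_v)$ are at most $K_NN^{-1/2}\op C|v|$ in absolute value, and the term containing $R_{ll}$ is admissible. Up to admissible terms, \eqref{eq:trace} is therefore the derivative of $\frac12N\beta^2(1-Q)^2$.

Altogether, $\delta(V_v)$ equals $\dot\Psi=v\cdot\nabla_z\Psi$ up to admissible terms, where $\Psi:=\Psi_1+\frac N2\log Q-\frac12N\beta^2(1-Q)^2$. Substituting $u=\beta\sqrt q\,z+\beta^2(1-Q)m$ gives
\begin{equation*}
\Psi=\frac N2\log Q+\frac{q|z|^2}{2Q}-\frac N{4Q^2}\Big(\sqrt q\,\frac{z\cdot m}N-\beta Q(1-Q)\Big)^2.
\end{equation*}
Put $t_j=T_N(\phi_j)/\sqrt N$. Then $|z|^2/N=1+t_1$, $Q=q(1+t_2)$, and the last bracket equals $q(t_3+\beta qt_2^2)$. Hence, up to a constant,
\begin{equation*}
\Psi-\frac{|z|^2}2=N\left[\frac{\log(1+t_2)}2-\frac{(1+t_1)t_2}{2(1+t_2)}-\frac{(t_3+\beta qt_2^2)^2}{4(1+t_2)^2}\right].
\end{equation*}
The function in square brackets has Taylor expansion $-\ell(t)+O(|t|^3)$, and its derivatives are polynomially bounded on $\{t_2>-1/2\}$. As $t\prec N^{-1/2}$ by Lemma \ref{lem:derivatives}, and $\nabla_zT_N(\phi_j)\prec1$, we obtain $\nabla_z\Psi=z-\nabla_z\ell_N+\Op(N^{-1/2})$ and $\nabla_z\ell_N\prec1$.
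\end{proof}

\subsubsection{Proof of the theorem}

Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and supported in $[0,1/16)$. Define
\begin{equation*}
\chi:=\chi_0\Big(\tr\big[(\cE\cE^\top)^2\big]+\frac{(Q-q)^2}{4q^2}\Big),
\end{equation*}
with $\chi=0$ if $Q=0$. This is a smooth function of $J$, invariant under permutations of the sites. On its support, $Q>q/2$ and $\op\cE<1/2$. By Lemma \ref{lem:transport}, $|\cD\chi|\prec1$. Also, $\chi=1$ and $\cD\chi=0$ outside an event of probability $O(N^{-p})$, for every $p$.

\begin{proof}[Proof of (H1)]
Let $\nu_N(\cdot):=\E[\chi^2\mathbf 1\{z\in\cdot\}]$. We correct the vector fields so that they move one marginal exactly. Put
\begin{equation*}
B:=-\chi\,\cE(\mathrm{Id}+\cE)^{-1},\qquad U_i:=\chi V_{(\mathrm{Id}+\cE)^{-1}e_i}=\chi V_{e_i}+V_{Be_i}.
\end{equation*}
Then $\dd_{U_i}z=\chi e_i$. By Lemma \ref{lem:transport}, the rows of $B$ are $\Op(N^{-1/2})$ and $|\cD B|\prec1$. Consequently,
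\begin{equation*}
\sum_i\big(|V_{Be_i}|_J^2+|\cD(V_{Be_i})|^2\big)\leq K_N\Big(|B|^2+|\cD B|^2+\sum_j(1+|\cD m_j|^2)|B^\top e_j|^2\Big)\prec1,
\end{equation*}
and \eqref{eq:ibp} gives $\sum_i\E\delta(V_{Be_i})^2\leq K$. By Lemma \ref{lem:divergence}, $\delta(\chi U_i)=\chi^2z_i+\chi w_i$, where
\begin{equation*}
w_i=\chi\,(\rho-\nabla_z\ell_N)_i+\delta(V_{Be_i})-\dd_{V_{e_i}}\chi-\dd_{V_{(\mathrm{Id}+\cE)^{-1}e_i}}\chi.
\end{equation*}
The last two terms form vectors of norm at most $K_N|\cD\chi|$, so $\E|w|^2\leq K$. For smooth compactly supported $f$, integration by parts along $\chi U_i$ and summation over $i$ yield
\begin{equation*}
\E\big[\chi^2(\dv f(z)-z\cdot f(z))\big]=\E\big[\chi\,w\cdot f(z)\big].
\end{equation*}
Cauchy-Schwarz now gives \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of (H2)]
Let $\varphi_1,\dots,\varphi_k$ be centred tame functions, orthonormal in $L^2(\gamma)$, whose span contains $\phi_1,\phi_2,\phi_3$. It is enough to treat such families. Set $T=(T_N(\varphi_l))_{l\leq k}$, which is tight by Lemma \ref{lem:derivatives}, and write $\ell_N=\tilde\ell(T)$ with $\tilde\ell$ quadratic. Fix $j\leq k$. The function $\psi(x)=\int_0^1\E\varphi_j'(sx+\sqrt{1-s^2}Z)\,ds$ is tame and solves $x\psi-\psi'=\varphi_j$. In particular,
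\begin{equation*}
\frac1N\sum_i\varphi_l'(z_i)\psi(z_i)=\int\varphi_l'\psi\,d\gamma+\Op(N^{-1/2})=\mathbf 1\{l=j\}+\Op(N^{-1/2}).
\end{equation*}

Let $\Phi:\R^k\to\R$ be smooth with compact support. Apply \eqref{eq:ibp} to the function $\chi\Phi(T)\psi(z_i)/\sqrt N$ and the field $V_{e_i}$, and sum over $i$. The term containing $\cD\chi$ tends to zero, and we are left with
\begin{multline*}
\E\Big[\chi\sum_l\frac{\partial\Phi}{\partial t_l}(T)\,\frac{\varphi_l'(z)\cdot(\mathrm{Id}+\cE)\psi(z)}N\Big]+\E\Big[\frac{\chi\Phi(T)}{\sqrt N}\sum_i\psi'(z_i)(1+\cE_{ii})\Big]\\
=\E\Big[\frac{\chi\Phi(T)}{\sqrt N}\,\psi(z)\cdot(z-\nabla_z\ell_N+\rho)\Big]+o(1),
\end{multline*}
where scalar functions act coordinatewise. The terms containing $\cE$ and $\rho$ vanish in the limit, by Lemmas \ref{lem:transport} and \ref{lem:divergence} and Proposition \ref{prop:residual}(c). Thus every limit law $\mu$ of $T$ satisfies
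\begin{equation*}
\int\frac{\partial\Phi}{\partial t_j}\,d\mu=\int\Phi(t)\Big(t_j-\frac{\partial\tilde\ell}{\partial t_j}(t)\Big)\mu(dt)\qquad(j\leq k).
\end{equation*}
This says that $\exp\{|t|^2/2-\tilde\ell(t)\}\mu$ has zero gradient as a distribution. So $\mu$ is proportional to $e^{\tilde\ell}\gamma_k$. This proves both $\E e^{\ell_\infty}<\infty$ and (H2).
\end{proof}

It remains to compute $c=1/\E e^{\ell_\infty}$. Let $\Sigma$ be the Gram matrix of $\phi_1,\phi_2,\phi_3$ in $L^2(\gamma)$, and let $\theta=\beta(1-q)$. Gaussian integration by parts gives
\begin{equation*}
\Sigma_{11}=2,\qquad\Sigma_{12}=2\lambda,\qquad\Sigma_{13}=2\theta(1-\lambda),\qquad\int(\phi_3+\theta\phi_2)^2d\gamma=\frac1q\int(\sm^2+\sm'^2)\,d\gamma=1+\alpha.
\end{equation*}
Since the expectation is finite, $c^2=\det(\mathrm{Id}-\Sigma\,\mathrm{Hess}\,\ell)$. The first row of this matrix is $(1-\lambda)(1,-1,-\theta)$. Add the first column to the second, and $\theta$ times the first column to the third. This gives
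\begin{equation*}
c^2=(1-\lambda)\det\begin{pmatrix}1-\lambda&-\frac12(\Sigma_{23}+\theta\Sigma_{22})\\-\theta(1-\lambda)&1-\frac12(\Sigma_{33}+\theta\Sigma_{23})\end{pmatrix}=\frac{(1-\lambda)^2(1-\alpha)}2.
\end{equation*}
Theorem \ref{thm:main} now follows from Proposition \ref{prop:criterion}(a) and the tightness of $\ell_N$. \qed

\appendix


\section{Proof of Proposition \ref{prop:cumulants}}\label{app:cumulants}

We work in a class of models that is closed under the cavity operation. A \emph{perturbed system} is obtained by deleting a bounded number of sites and taking independent fields $h_j\sim\mathcal N(h,s/N)$, with $s$ bounded. The couplings keep their variance and $Q$ keeps the normalisation $|m|^2/N$. Every statement in this appendix, including the induction hypotheses, is made for all perturbed systems, with constants that may depend on the two bounds. If a system is in this class, so are the systems indexed by $[t]$.

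\subsection{First estimates}

Give the deleted spins independent uniform values. The original Gibbs measure $\thermal{\cdot}$ and a perturbed one $\thermal{\cdot}'$ are then both tilts of the measure with the sites deleted and $s=0$. The tilts are by exponentials of Gaussian processes, independent of that measure, with bounded mean and variance. By the inequalities of Jensen and H\"older, the density of $\thermal{\cdot}'$ relative to $\thermal{\cdot}$ has bounded moments of every order. Hence, for all $(\beta,h)$ and every function $f\geq0$ of two replicas,
\begin{equation}\label{eq:tilt}
\E\thermal f'\leq K\big(\E\thermal{f^2}\big)^{1/2}.
\end{equation}

Assume from now on that $\alpha<1$. By \eqref{eq:tilt} and Proposition \ref{prop:overlap}, $\E\thermal{|Q_{1,2}-q|^p}\leq KN^{-p/2}$ in every perturbed system. In particular $Q-q\prec N^{-1/2}$. With $\bar\sigma=\sigma-m$, we also get
\begin{equation*}
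\big|\thermal{\bar\sigma^{\otimes l}}\big|^2=\big\langle(\bar\sigma^{(1)}\cdot\bar\sigma^{(2)})^l\big\rangle\prec N^{l/2}.
\end{equation*}
Expressing cumulants through centred moments,
\begin{equation}\label{eq:crude}
|\nabla^lF|\prec N^{l/4}\qquad(l\geq2).
\end{equation}
By \eqref{eq:cavity} and Cauchy-Schwarz, $e^{\pm(y_i-h_i)}\leq\thermal{e^{\pm\beta g\cdot\sigma}}_c$. So $\phi(y_i)\prec1$ for tame $\phi$.

For $n\geq1$ and $d\geq0$, put $\epsilon_n(d):=N^{-\min\{d/2,\,(d+n)/4\}}$. This is non-increasing in $d$, and
\begin{equation*}
\epsilon_n(d)\epsilon_n(d')\leq\epsilon_n(d+d'),\qquad N^{-1/2}\epsilon_n(d)\leq\epsilon_n(d+1)\leq\epsilon_{n+1}(d),\qquad\epsilon_n(d)\leq N^{1/4}\epsilon_{n+1}(d).
\end{equation*}
Let $\mathsf H(n)$ be the statement that $\kappa_I\prec\epsilon_n(\#I-1)$ for all non-empty $I$. We prove it by induction on $n$. Taking $n\geq\#I$ then gives the cumulant bound in Proposition \ref{prop:cumulants}(a).

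\begin{lemma}\label{lem:base}
$\mathsf H(1)$ holds.
\end{lemma}

\begin{proof}
Let $S$ be the set of entries of $I$. The case $\#I=1$ is trivial, so let $\#I\geq2$. Delete the sites of $S$, and let $g_i$ be the couplings from $i\in S$ to the remaining sites. The law of $(\sigma_i)_{i\in S}$ is proportional to $\exp\sum_{A\subset S}k_A\prod_{i\in A}\sigma_i$. For $|A|\geq2$, $k_A$ is the Fourier-Walsh coefficient of $\sigma\mapsto F^c(\mathbf h+\beta\sum_{i\in S}\sigma_ig_i)$, plus $\beta J_{ij}$ if $A=\{i,j\}$. That coefficient is odd in each $g_i$ with $i\in A$. Apply the Poincar\'e inequality successively in these variables, and then \eqref{eq:crude}, to obtain $k_A\prec N^{-|A|/4}$.

As a function of the $k_A$, the cumulant $\kappa_I$ has bounded derivatives of every order. It vanishes if the sets $A$ with $|A|\geq2$ and $k_A\neq0$ fail to cover $S$, for one spin is then independent of the others. Expanding it in iterated differences in these variables gives $|\kappa_I|\leq K\sum\prod_A|k_A|$, where the sum is over covers of $S$. Thus $\kappa_I\prec N^{-\#I/4}$.
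\end{proof}

\begin{lemma}\label{lem:expansion}
Assume $\mathsf H(n)$. Let $I$ be a non-empty tuple avoiding $i$, and let $d=\#I$. Then, uniformly in $|t|\leq1$,
\begin{gather}
\kappa_I^{[t]}-\kappa_I^c\prec\epsilon_n(d),\qquad\kappa_I-\kappa_I^c\prec\epsilon_n(d),\label{eq:stable}\\
\partial_Iy_i=\beta g\cdot\nabla\kappa_I^c+\Op(\epsilon_n(d+1)),\qquad y_i=h+\beta g\cdot m^c+\Op(N^{-1/2}).\label{eq:linear}
\end{gather}
\end{lemma}

\begin{proof}
Realise $t\beta g$ as the endpoint of a Brownian motion with variance $t^2\beta^2/N$ per unit time. At each time we have a perturbed system. By It\^o's formula and the Burkholder-Davis-Gundy inequality, any smooth function $X$ of the cavity system satisfies, for $p\geq2$,
\begin{equation}\label{eq:ito}
\|X^{[t]}-X^c\|_p\leq K\sup_{|s|\leq1}\Big(N^{-1/2}\|\nabla X^{[s]}\|_p+N^{-1}\|\Delta X^{[s]}\|_p\Big).
\end{equation}
For $X=\kappa_I$, both terms are $O(\epsilon_n(d))$ by $\mathsf H(n)$.

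By \eqref{eq:cavity}, $F-F^c$ is, up to a constant, a function of $\pm h_i+F^{[\pm1]}-F^c$ with bounded derivatives of every positive order. The chain rule bounds $|\kappa_I-\kappa_I^c|$ by a sum of products of differences $|\kappa_{I'}^{[\pm1]}-\kappa_{I'}^c|$, over partitions of $I$. This gives the second bound.

Finally, $\frac12(\kappa_I^{[1]}-\kappa_I^{[-1]})-\beta g\cdot\nabla\kappa_I^c$ is odd in $g$. Its gradient in $g$ is $\frac\beta2\sum_\pm(\nabla\kappa_I^{[\pm1]}-\nabla\kappa_I^c)\prec\sqrt N\epsilon_n(d+1)$. The Poincar\'e inequality gives the first part of \eqref{eq:linear}. The same argument with $I$ empty gives the second.
\end{proof}

Given the cavity system, $g\cdot m^c$ is Gaussian with variance $Q^c=q+\Op(N^{-1/2})$. So Proposition \ref{prop:cumulants}(b) follows from the last two lemmas.

\subsection{Stability below the AT line}

The next lemma is the mechanism that improves the estimates.

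\begin{lemma}\label{lem:stability}
Let $S$ be a set of sites of bounded size, and let $(x_j)_{j\notin S}$ be such that the pairs $(x_j,m_j)$ are exchangeable. Fix $i\notin S$. Suppose that there are functions $x_j^c$ of the cavity system, for $j\notin S\cup\{i\}$, with
\begin{equation*}
x_j\prec\sqrt N\eta,\qquad x_j-x_j^c\prec\eta,\qquad x_i=\beta D_i\sum_{j\notin S\cup\{i\}}g_jx_j^c+\Op(\eta).
\end{equation*}
Then $x_i\prec\eta$.
\end{lemma}

\begin{proof}
Let $X^2$ and $W$ be the averages of $x_j^2$ and $m_jx_j$ over $j\notin S$, with $X\geq0$. Put $X_c^2=N^{-1}\sum_j(x_j^c)^2$ and $W_c=N^{-1}\sum_jm_j^cx_j^c$. Since $m_j-m_j^c\prec N^{-1/2}$, we have $X-X_c\prec\eta$ and $W-W_c\prec\eta$.

Given the cavity system, $g\cdot m^c$ and $\zeta:=\sum_jg_jx_j^c$ are jointly Gaussian, with variances $Q^c$ and $X_c^2$ and covariance $W_c$. Let $\tilde y=h+\beta g\cdot m^c$. By \eqref{eq:linear}, $x_i=\beta\zeta\sech^2\tilde y+\Op(\eta)$, and $m_i$ may be replaced by $\tanh\tilde y$ in $m_ix_i$ with the same error. Integration by parts in $g$, together with $Q^c-q\prec N^{-1/2}$, gives
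\begin{align*}
\E_g\big[\beta\zeta\tanh\tilde y\,\sech^2\tilde y\big]&=\lambda W_c+\Op(\eta),\\
\E_g\big[\beta^2\zeta^2\sech^4\tilde y\big]&\leq\alpha X_c^2+KW_c^2+X_c\,\Op(\eta).
\end{align*}

Fix an even $p\geq4$ and let $\mathsf x=\|X_c\|_p$ and $\mathsf w=\|W_c\|_p\leq\mathsf x$. Then $\|x_i\|_p\leq K(\mathsf x+\eta)$. By exchangeability, $\E W^p=\E[m_ix_iW^{p-1}]$ and $\E X^p=\E[x_i^2X^{p-2}]$. Replace $W$ and $X$ by their cavity versions in these identities, and use H\"older's inequality:
\begin{align*}
(1-\lambda)\mathsf w^p&\leq K\eta(\mathsf x+\eta)(\mathsf w+\eta)^{p-2},\\
(1-\alpha)\mathsf x^p&\leq K\mathsf w^2\mathsf x^{p-2}+K\eta(\mathsf x+\eta)^{p-1}.
\end{align*}
Recall that $\lambda\leq\alpha<1$. The first line gives $\mathsf w^2\leq K\eta(\mathsf x+\eta)$, and the second then gives $\mathsf x\leq K\eta$.
\end{proof}

\begin{lemma}\label{lem:step}
$\mathsf H(n)$ implies $\mathsf H(n+1)$.
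\end{lemma}

\begin{proof}
Suppose that the improved bound holds whenever $\#I\leq d$, as it does for $d=1$. Let $S$ consist of $d$ distinct sites. Take $x_j=\kappa_{Sj}$, $x_j^c=\kappa_{Sj}^c$ and $\eta=\epsilon_{n+1}(d)$. The first two hypotheses of Lemma \ref{lem:stability} follow from $\mathsf H(n)$ and \eqref{eq:stable}.

For the third, $x_i=\partial_S\tanh y_i$ equals $D_i\partial_Sy_i$ plus bounded multiples of products of factors $\partial_{S'}y_i$, over non-trivial partitions of $S$. Differentiating $y_i=\artanh m_i$ and using the induction hypothesis, $\partial_{S'}y_i\prec\epsilon_{n+1}(|S'|)$ for $S'\subsetneq S$. So these products are $\Op(\eta)$. Now apply \eqref{eq:linear} to $\partial_Sy_i$. The terms $g_j\kappa_{Sj}^c$ with $j\in S$ are $\Op(N^{-1/2}\epsilon_{n+1}(d-1))$, hence $\Op(\eta)$. Lemma \ref{lem:stability} gives $\kappa_{Si}\prec\eta$.

Tuples with $d+1$ distinct entries and repetitions follow by induction on their length. Indeed, $\kappa_{aaI}=-\partial_I(m_a^2)=-\sum\kappa_{aI'}\kappa_{aI''}$, summed over the splittings of $I$.
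\end{proof}

This proves Proposition \ref{prop:cumulants}(a). It also shows that Lemma \ref{lem:expansion} holds with $\epsilon_n(d)$ replaced by $N^{-d/2}$.

\subsection{Sums over a site}

The following bounds each gain a factor $N^{-1/2}$ over the triangle inequality.

\begin{lemma}\label{lem:gain}
For tame $\phi$ and sites $a\neq b$,
\begin{equation*}
C_a\cdot\phi(y)\prec1,\qquad C_a\cdot C_b\prec N^{-1/2},\qquad m\cdot\partial_aC_b\prec N^{-1/2},\qquad\partial_aC\cdot\partial_bC\prec N^{-1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $a,b,i$ be distinct. The cumulant bounds and \eqref{eq:stable} give
\begin{equation}\label{eq:sizes}
\begin{gathered}
|\phi(y)|\prec\sqrt N,\qquad|C_a|+|\partial_aC|\prec1,\qquad|\partial_aC_b|\prec N^{-1/2},\\
|\phi(y)-\phi(y)^c|\prec1,\qquad|C_a-C_a^c|+|\partial_aC-\partial_aC^c|\prec N^{-1/2},\qquad|\partial_aC_b-\partial_aC_b^c|\prec N^{-1}.
\end{gathered}
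\end{equation}
Differentiating $m_i=\tanh y_i$ and using \eqref{eq:linear},
\begin{align}
C_i&=\beta D_i\sum_ag_aC_a^c+D_ie_i+\Op(N^{-1/2}),\label{eq:Ci}\\
\partial_iC&=\beta D_i\sum_ag_a\partial_aC^c-2m_iD_i^{-1}C_iC_i^\top+\Op(N^{-1/2}),\label{eq:dCi}
\end{align}
and the $b$-th column of the error in \eqref{eq:dCi} is $\Op(N^{-1})$.

We apply Lemma \ref{lem:stability} to each of the four quantities in turn, regarded as a family $x_a$, with $x_a^c$ the same quantity in the cavity system. We take $S=\emptyset$ in the first case and $S=\{b\}$ in the others, and $\eta$ is the claimed bound. The first two hypotheses follow from \eqref{eq:sizes}. The third follows from \eqref{eq:Ci} or \eqref{eq:dCi}, once we bound the contributions of the middle term and of the index $a=b$.

In the first case, the middle term contributes $D_i\phi(y_i)\prec1$. In the second, the contributions are $D_i\kappa_{ib}$ and a bounded multiple of $g_b|C_b^c|^2$, both $\Op(N^{-1/2})$. This case gives $|C^2|\prec\sqrt N$. In the third, they are $\Op(1)$ multiples of $\kappa_{ib}\,(C_i\cdot m)$ and $g_b\,(C_b^c\cdot m^c)$, which are $\Op(N^{-1/2})$ by the first case.

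In the fourth case, $g_b|\partial_bC^c|^2\prec N^{-1/2}$. By \eqref{eq:Ci} and \eqref{eq:sizes},
\begin{equation*}
C_i^\top(\partial_bC)C_i=\beta^2D_i^2\,g^\top C^c(\partial_bC^c)C^cg+\Op(N^{-1/2}).
\end{equation*}
The matrix in the quadratic form is independent of $g$, and its nuclear norm is at most $|(C^c)^2|\,|\partial_bC^c|\prec\sqrt N$. Since $g$ has covariance $\mathrm{Id}/N$, the form is $\Op(N^{-1/2})$.
\end{proof}

Proposition \ref{prop:cumulants}(c) follows, because $\op C^2\leq|C^2|$ and
\begin{equation}\label{eq:Theta}
\Theta^4\leq\sum_{a,b}(\partial_aC\cdot\partial_bC)^2\prec N.
\end{equation}


\section{Proof of Proposition \ref{prop:residual}}\label{app:residual}

\subsection{An exact formula for the residual}

Fix $i$ and let $f(t)=F^{[t]}$. Then $f'(t)=\beta g\cdot m^{[t]}$ and $f''(t)=\beta^2g^\top C^{[t]}g$. By \eqref{eq:cavity},
\begin{equation*}
y_i-h_i=\frac{f(1)-f(-1)}2,\qquad\beta(Jm)_i=\beta J_{ii}m_i+\sum_\pm\frac{1\pm m_i}2f'(\pm1).
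\end{equation*}
An integration by parts in $t$ therefore gives
\begin{equation}\label{eq:residual}
r_i=-\beta J_{ii}m_i-\frac{\beta^2}2\int_{-1}^1(t+m_i)\,\eta(t)\,dt,\qquad\eta(t):=g^\top C^{[t]}g-(1-Q).
\end{equation}

In this appendix, $\delta$ is the Gaussian divergence in the standard vector $\xi=\sqrt Ng$. For a symmetric matrix $A(\xi)$,
\begin{equation*}
\xi^\top A\xi=\delta^2(A)+2\delta(\dv_\xi A)+\dv_\xi\dv_\xi A+\tr A.
\end{equation*}
On quantities indexed by $[t]$ we have $\nabla_\xi=t\beta N^{-1/2}\nabla$. Also, $\tr C^{[t]}=N-1-NQ^{[t]}$. Hence
\begin{equation}\label{eq:eta}
\eta(t)=\frac{\delta^2(C^{[t]})}N-\frac{2t\beta}{\sqrt N}\,\delta(\nabla Q^{[t]})-\frac{t^2\beta^2}N\,\Delta Q^{[t]}+(Q-Q^{[t]})-\frac1N.
\end{equation}
We use Meyer's inequality $\|\delta^k(A)\|_p\leq K\sum_{l\leq k}\|\nabla_\xi^lA\|_p$, whose constant is dimension-free \cite[Section 1.5]{Nualart}.

\begin{proof}[Proof of (a)]
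The cumulant bounds give $\partial_IQ\prec N^{-\#I/2}$ for non-empty $I$. Let $I$ avoid $i$, and put $d=\#I\geq0$. The cumulant bounds and \eqref{eq:stable} give
\begin{equation}\label{eq:rough}
|\nabla^l\partial_IC|\prec N^{(1-d)/2},\qquad|\nabla^{l+1}\partial_IQ|\prec N^{-d/2},\qquad\frac{|\Delta\partial_IQ|}N+|\partial_I(Q-Q^{[t]})|\prec N^{-(d+1)/2}
\end{equation}
for $l\geq0$. The first three bounds also hold in the systems indexed by $[t]$. As $\partial_I$ commutes with $\delta$, \eqref{eq:eta} yields $\partial_I\eta(t)\prec N^{-(d+1)/2}$. If instead $I$ contains $i$, then $\partial_I\eta(t)=\partial_IQ$. In both cases $\partial_I\eta(t)\prec N^{-\#(I,i)/2}$. Since $\partial_Im_i\prec N^{-(\#(I,i)-1)/2}$, the Leibniz rule in \eqref{eq:residual} proves (a).
\end{proof}

\subsection{The leading term}

Put $\eta_i:=\delta^2(C^c)/N=g^\top C^cg-\tr C^c/N$, and define $\omega_i:=-\beta J_{ii}-\beta^2\eta_i$ and $\Xi_{ij}:=\partial_j\eta_i$. Then $\omega_i\prec N^{-1/2}$, $\Xi_{ij}\prec N^{-1}$ and $\Xi_{ii}=0$.

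\begin{lemma}\label{lem:leading}
We have $r_i=m_i\omega_i+\Op(N^{-1})$ and $R_{ii}=D_i\omega_i+\Op(N^{-1})$. For $j\neq i$,
\begin{equation*}
R_{ij}=\omega_i\kappa_{ij}-\beta^2m_i\Xi_{ij}+\Op(N^{-3/2}).
\end{equation*}
\end{lemma}

\begin{proof}
We have the identities
\begin{equation*}
\partial_aQ=\frac2N\,C_a\cdot m,\qquad\partial_{ab}Q=\frac2N(C_a\cdot C_b+m\cdot\partial_aC_b),\qquad\partial_{aa}Q=\frac2N|C_a|^2-2m_a\partial_aQ.
\end{equation*}
By Lemma \ref{lem:gain}, in every perturbed system $\partial_aQ$, $\partial_{aa}Q$ and $\partial_{aaa}Q$ are $\Op(N^{-1})$, while $\partial_{ab}Q$ and $\partial_{aab}Q$ are $\Op(N^{-3/2})$ for $a\neq b$.

Let $I$ be empty or a single site $j\neq i$, and let $d=\#I$. The bounds just obtained give
\begin{equation}\label{eq:fine}
|\nabla\partial_IQ|\prec N^{-(d+1)/2},\qquad\Delta\partial_IQ\prec N^{-d/2}.
\end{equation}
By \eqref{eq:ito}, $\partial_I(Q^{[t]}-Q^c)\prec N^{-(d+2)/2}$. Moreover, \eqref{eq:cavity} implies
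\begin{equation*}
Q-Q^c=\sum_\pm\frac{1\pm m_i}2\,(Q^{[\pm1]}-Q^c)-\frac{D_i}{4N}\,|m^{[1]}-m^{[-1]}|^2+\frac{m_i^2}N.
\end{equation*}
With \eqref{eq:stable}, this gives $\partial_I(Q-Q^c)\prec N^{-(d+2)/2}$. Also, $|\partial_I(C^{[t]}-C^c)|\prec N^{-d/2}$ by \eqref{eq:stable}.

Insert these bounds, \eqref{eq:rough} and \eqref{eq:fine} in \eqref{eq:eta}, and use Meyer's inequality. We get $\partial_I\eta(t)=\partial_I\eta_i+\Op(N^{-(d+2)/2})$. Finally, $\partial_i\eta(t)=\partial_iQ\prec N^{-1}$. The lemma follows from \eqref{eq:residual}.
\end{proof}

For the remaining two statements we delete sites $1$ and $2$ together, and mark the resulting system by $cc$. Let $g_1,g_2$ be the couplings of these sites to the rest, and let $\delta_1,\delta_2$ be the corresponding divergences. The variables $g_1,g_2,J_{11},J_{22}$ and the system $cc$ are independent.

\begin{proof}[Proof of (b)]
By Lemma \ref{lem:leading},
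\begin{equation*}
R=\diag(\omega)\,C-\beta^2\diag(m)\,\Xi+\Op(N^{-1/2}).
\end{equation*}
The first term has operator norm at most $\max_i|\omega_i|\,\op C\prec N^{-1/5}$. For the second, \eqref{eq:sizes} gives $\Xi_{kj}=N^{-1}\delta_k^2(\partial_jC^{cc})+\Op(N^{-3/2})$ for $k\in\{1,2\}$ and $j>2$. Therefore
\begin{equation*}
(\Xi\Xi^\top)_{12}=N^{-2}\,\delta_1^2\delta_2^2\Big(\sum_{j>2}\partial_jC^{cc}\otimes\partial_jC^{cc}\Big)+\Op(N^{-3/2}).
\end{equation*}
The squared norm of the tensor in brackets is the sum in \eqref{eq:Theta}, taken in the system $cc$. So $(\Xi\Xi^\top)_{12}\prec N^{-3/2}$. Since $(\Xi\Xi^\top)_{11}\prec N^{-1}$, we conclude that $\op\Xi^4\leq|\Xi\Xi^\top|^2\prec N^{-1}$.
\end{proof}

\begin{proof}[Proof of (c)]
By Lemma \ref{lem:leading}, it is enough to bound $\sum_i\phi(y_i)\omega_i$ for every tame $\phi$. For $k\in\{1,2\}$, put
\begin{equation*}
X_k:=\phi(h+\beta g_k\cdot m^{cc})\Big(-\beta J_{kk}-\frac{\beta^2}N\,\delta_k^2(C^{cc})\Big).
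\end{equation*}
By \eqref{eq:stable} and \eqref{eq:linear}, $\phi(y_k)\omega_k=X_k+\Op(N^{-1})$, and $X_k\prec N^{-1/2}$. Given the system $cc$, the variables $X_1$ and $X_2$ are independent. Two integrations by parts show that their conditional mean is
\begin{equation*}
-\beta^4N^{-2}\,(m^{cc}\cdot C^{cc}m^{cc})\;\E_{g_k}\phi''(h+\beta g_k\cdot m^{cc}),
\end{equation*}
which is $\Op(N^{-1})$ by Lemma \ref{lem:gain}. Hence $\E[\phi(y_1)\omega_1\phi(y_2)\omega_2]=O(N^{-3/2})$. By exchangeability, $\E(\sum_i\phi(y_i)\omega_i)^2=O(N^{1/2})$.
\end{proof}

\end{document}
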